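# Optimal Hardness of Properly Learning a Single Neuron with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a subpolynomial factor, how well a single neuron in $\mathbb{R}^n$ can be fitted to arbitrary labels under the squared loss. For ReLUs, sigmoids, halfspaces and many other activations, and for every constant $\delta>0$, we show that it is NP-hard to tell whether the optimal loss is at most $n^{-1+\delta}$ or at least $n^{-\delta}$. Hence no efficient proper learner has approximation ratio $n^{1-\delta}$ unless NP = RP. To our knowledge, no polynomial-factor NP-hardness was known for any of these activations. We also give an efficient proper learner with ratio $O(n/\log n)$ for every monotone Lipschitz activation, so the exponent $1$ is optimal. For halfspaces, our lower bound shows that the algorithm of Kearns and Li is essentially the best possible proper learner.

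## 1 INTRODUCTION

### 1.1 Background

A single neuron with activation $f:\mathbb{R}\to\mathbb{R}$ computes $\mathbf{x}\mapsto f(\langle\mathbf{w},\mathbf{x}\rangle)$. For a distribution $D$ on $\mathbb{R}^n\times\mathbb{R}$, write
$$\mathcal{L}_f(\mathbf{w}):=\mathbf{E}_{(\mathbf{x},y)\sim D}\big[(f(\langle\mathbf{w},\mathbf{x}\rangle)-y)^2\big],\qquad \mathrm{OPT}:=\inf_{\mathbf{w}}\mathcal{L}_f(\mathbf{w}).$$
We consider the distribution-free agnostic model, in which both the examples and their labels are arbitrary.

**Definition 1.1** (Proper $\alpha$-approximate Learner)**.** Such a learner receives samples from $D$ and a parameter $\epsilon\ge1/\mathrm{poly}(n)$. With probability at least $2/3$, it returns a vector $\mathbf{w}$ with $\mathcal{L}_f(\mathbf{w})\le\alpha(n)\cdot\mathrm{OPT}+\epsilon$.

An *improper* learner may return any efficiently computable predictor. For bi-Lipschitz activations, a convex surrogate achieves a constant ratio (Gollakota et al., 2023). Most activations in use are instead *convergent*: they are non-constant and have a finite limit on at least one side. For every convergent activation, Diakonikolas, Kane, Manurangsi and Ren (2022) ruled out all constant ratios, even for improper learners, assuming that random XOR formulas are hard to refute. This extended a result of Daniely (2016) for halfspaces. Under a stronger assumption, and for activations that converge quickly, they ruled out ratio $\exp(\log^{\nu}n)$ for $\nu<1/2$. They closed by asking which ratios $\alpha$ are hard.

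Even for proper learners, the known bounds are far apart. For halfspaces, the method of Kearns and Li (1993) gives ratio $O(n/\log n)$. The classical lower bound is $2^{\log^{1-\delta}n}$, assuming that NP has no quasi-polynomial time algorithms (Arora et al., 1997; Amaldi and Kann, 1998). For ReLUs, Manurangsi and Reichman (2018) proved NP-hardness within $n^{1/(\log\log n)^{O(1)}}$. These lower bounds rest on probabilistically checkable proofs and inherit their subpolynomial gaps. We are led to ask:

*How does the best ratio achievable in polynomial time grow with the dimension?*

For proper learning, we show that it grows essentially linearly.

### 1.2 Our Results

Since $\mathbf{w}$ may be replaced by $-\mathbf{w}$, we assume that a convergent activation has a finite limit $f_{\lim}$ at $-\infty$.

**Definition 1.2** (Separated Activation Functions)**.** A convergent activation $f$ is *separated* if it is monotone, or if it is continuous and $\liminf_{u\to\infty}|f(u)-f_{\lim}|>0$. It is *fast convergent* if $|f(u)-f_{\lim}|\le|u|^{-\Omega(1)}$ as $u\to-\infty$.

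The sign, ReLU, sigmoid, tanh, ELU, softplus, GELU, Swish and Mish activations all have both properties.

**NP-Hardness.** Our main result is the following (see Theorem 3.1 for the formal statement).

**Theorem 1.3.** *Let $f$ be a separated activation and let $\delta\in(0,1)$ be a constant. It is NP-hard to approximate $\mathrm{OPT}$ within a factor of $n^{1-\delta}$. Unless NP = RP, there is no polynomial-time proper $n^{1-\delta}$-approximate learner for $f$. If $f$ is fast convergent, this holds even when the learner competes only with neurons of $\ell_2$-weight $\mathrm{poly}(n)$.*

The reduction is deterministic, starts from 3SAT, and does not use the PCP theorem. For the sign activation, it shows that minimizing the number of points misclassified by a halfspace is NP-hard within $n^{1-\delta}$.

**A Matching Algorithm.** The exponent in Theorem 1.3 cannot be improved (see Theorem 4.1).

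**Theorem 1.4** (Informal version)**.** *For every monotone Lipschitz activation, there is a polynomial-time proper $O(n/\log n)$-approximate learner for polynomially bounded examples and weights.*

Thus the optimal proper ratio is $n^{1-o(1)}$ for ReLU, sigmoid, tanh, ELU and softplus. By Kearns and Li (1993), the same holds for halfspaces.

Our lower bound persists if the learner may replace $f$ by any monotone function of its choice. It does not cover general improper learners, since our instances have polynomial support and can be memorized. In this respect it is incomparable with the result of Diakonikolas et al. (2022). There are known barriers to NP-hardness of improper learning (Applebaum et al., 2008).

**Related Techniques.** Umans (1999) obtained polynomial gaps by encoding a witness with a disperser and charging for the symbols used. There, a general circuit performs the decoding. Our main step is to show that linear inequalities can perform it, even when they hold only approximately. We use the expanders of Guruswami, Umans and Vadhan (2009) and the relaxation of Sherali and Adams (1990). Hashing was used for gap amplification in monotone circuits by Marx (2013), and self-composition of linear systems appears in Arora et al. (1997).

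A recent manuscript (OpenAI, 2026), which we cite from memory and do not rely on, proves polynomial-factor NP-hardness for the closest vector and nearest codeword problems. It also decodes a satisfying assignment from short lists of symbols, but its constraints are linear over a finite field and not over $\mathbb{R}$.

Our algorithm combines the subsampling idea of Kearns and Li (1993) with the sampling lemma for linear programming (Clarkson, 1995; Gärtner and Welzl, 2001).

## 2 PRELIMINARY

**Activations.** Fix a separated activation $f$ and a point $c_+$ with $y_+:=f(c_+)\ne f_{\lim}$. Our hard instances use only the two labels $y_+$ and $f_{\lim}$, which we treat as fixed constants. For $g:\mathbb{R}\to\mathbb{R}$ and $\kappa>0$, let
$$A_+:=\{u:|g(u)-y_+|\le\kappa\},\qquad A_-:=\{u:|g(u)-f_{\lim}|\le\kappa\}.$$

**Lemma 2.1.** *There are $\kappa>0$ and an integer $C\ge0$, depending only on $f$, such that the following holds. Let $g$ be $f$ or any monotone function. After possibly replacing $g(u)$ by $g(-u)$, the sets $A_+$ and $A_-$ are disjoint, and*
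$$b'-a'\le C|a-b|\qquad\text{for all }a,a'\in A_+\text{ and }b,b'\in A_-.$$

*Proof.* Take $\kappa\le|y_+-f_{\lim}|/3$, which makes the sets disjoint. If $g$ is monotone, they are intervals. After a reflection, $A_-$ lies to the left of $A_+$, and any $C\ge0$ works.

Otherwise $g=f$ is continuous, and we also take $\kappa<\liminf_{u\to\infty}|f(u)-f_{\lim}|$. Both sets are then closed, with $A_+\subseteq[-T,\infty)$ and $A_-\subseteq(-\infty,T]$ for some $T>0$. By compactness, their distance $\rho$ is positive. Take $C=\lceil2T/\rho\rceil$. □

**Expanders.** We use the following result.

**Fact 2.2** (Guruswami et al., 2009, Theorem 3.3)**.** *Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb{F}_q$, and let $h,k$ be positive integers. For $j\in\mathbb{F}_q$ and a polynomial $P$ over $\mathbb{F}_q$ of degree less than $N$, define*
$$\psi_j(P):=\big((P^{h^i}\bmod E)(j)\big)_{i=0}^{k-1}\in\mathbb{F}_q^k.$$
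*Every set $\Lambda$ of at most $h^k$ such polynomials satisfies*
$$|\{(j,\psi_j(P)):P\in\Lambda,\ j\in\mathbb{F}_q\}|\ge\big(q-(N-1)(h-1)k\big)|\Lambda|.$$

From now on, $k$ is a constant and $N\ge\max\{16,4k\}$ is a power of two. We set
$$h:=N^k,\qquad q:=N^{k+2},\qquad L:=h^k=N^{k^2},\qquad R:=q^k=N^{k^2+2k}.$$
The polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990). We identify $\sigma\in\{0,1\}^N$ with the polynomial $\sum_i\sigma_iY^{i-1}$. Since $q$ and $h$ are powers of two, each $\psi_j$ is additive.

**Lemma 2.3.** *Let $T\subseteq\mathbb{F}_q\times\mathbb{F}_q^k$ have size less than $qL/4$. Then fewer than $L$ strings $\sigma$ satisfy $(j,\psi_j(\sigma))\in T$ for at least half of all $j$.*

*Proof.* A set of $L$ such strings would produce at most $|T|+qL/2<3qL/4$ pairs $(j,\psi_j(\sigma))$. This contradicts Fact 2.2, since $Nhk\le q/4$. □

## 3 NP-HARDNESS

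### 3.1 Formal Theorem and Proof Overview

**Theorem 3.1.** *Let $f$ be a separated activation and let $\delta\in(0,1)$ be a constant. There is a deterministic polynomial-time algorithm that maps a 3CNF formula $\varphi$ to an explicitly listed distribution on $([-2,2]\cap\mathbb{Q})^n\times\{f_{\lim},y_+\}$ with the following properties.*

- *(YES Case) If $\varphi$ is satisfiable, then $\mathcal{L}_f(\mathbf{w})\le n^{-1+\delta}$ for some $\mathbf{w}$. If $f$ is fast convergent, one can take $\|\mathbf{w}\|_2\le\mathrm{poly}(n)$.*
- *(NO Case) If $\varphi$ is unsatisfiable, then $\mathcal{L}_g(\mathbf{w})\ge n^{-\delta}$ for all $\mathbf{w}\in\mathbb{R}^n$, both for $g=f$ and for every monotone $g$.*

**Proof Overview.** The argument has three steps.

- **Decoding with a Linear Program.** We write a linear program whose solutions are local distributions over the bits of an assignment and over hashes of its dyadic blocks. We charge for each expander hash value that gets noticeable probability. If few values are charged, each block has a short list of candidate strings. Some uncharged fingerprint is injective on that list, so a single symbol identifies the whole block. This lets us merge blocks while looking at only five symbols at a time, and we end with a satisfying assignment.

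- **Matching the Gap to the Dimension.** The resulting gap is almost as large as the number of charged variables. However, the uncharged variables are far more numerous. We attach a new copy of the program to each charged variable and recurse to constant depth. The gap multiplies at every level, while the overhead of the uncharged variables is paid only once.

- **From Linear Tests to Learning a Neuron.** The label $y_+$ enforces equations, and the label $f_{\lim}$ enforces inequalities. Since $f$ converges, each charged variable used by the intended solution costs only a bounded loss.

### 3.2 Step I: Decoding with a Linear Program

Pad $\varphi$ to have $N$ variables, where $N$ is a sufficiently large power of two. After duplicates are removed, it has at most $8N^3$ clauses. Fix a prime $p$ with $NL^2<p\le2NL^2$.

The $2N-1$ dyadic intervals $I\subseteq[N]$ form a binary tree. Write $\sigma_I$ for $\sigma$ with the coordinates outside $I$ set to zero.

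**Registers.** A *register* $Z$ is a formal variable with a finite alphabet and an intended value $Z(\sigma)$ for each $\sigma\in\{0,1\}^N$. Each register is attached to a dyadic interval. There are three kinds.

- For $i\in[N]$, the *bit* $B_i\in\{0,1\}$ is attached to $\{i\}$, and $B_i(\sigma)=\sigma_i$.
- For $s\in\mathbb{F}_p$, the *fingerprint* $F_{I,s}\in\mathbb{F}_p$ is attached to $I$, and $F_{I,s}(\sigma)=\sum_{i\in I}\sigma_is^{i-1}$.
- For $j\in\mathbb{F}_q$, the *hash* $H_{I,j}\in\mathbb{F}_q^k$ is attached to $I$, and $H_{I,j}(\sigma)=\psi_j(\sigma_I)$.

We impose the following *relations*, each involving at most three registers.

1. If $I$ has halves $I'$ and $I''$, then $F_{I,s}=F_{I',s}+F_{I'',s}$ and $H_{I,j}=H_{I',j}+H_{I'',j}$.
2. Each register attached to $\{i\}$ has the value intended for it when $\sigma_i=B_i$.
3. For each clause of $\varphi$, the corresponding bits satisfy it.

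An assignment to a set $S$ of registers is *valid* if it obeys every relation whose registers all lie in $S$. Restrictions of valid assignments are valid.

**The Program.** There is a nonnegative variable $z(S,a)$ for each set $S$ of at most five registers and each valid assignment $a$ to $S$. This includes one variable $z(\emptyset)$ for the empty set. For $S\subsetneq S'$ with $|S'|\le5$, and for each valid $a$ on $S$, there is an equation
$$z(S,a)=\sum_{a'\text{ valid on }S',\ a'|_S=a}z(S',a').\tag{1}$$
Let $Q$ be the total number of variables and equations. Then $Q\le N^c$ for an integer $c$ depending only on $k$.

The variables $z(\{H_{I,j}\},b)$ are called *charged*. There are $M:=KR$ of them, where $K:=(2N-1)q$. Set
$$\xi:=\frac1{100N^6},\qquad\tau:=\frac{\xi}{R},\qquad\eta:=\frac{\xi}{7Q}.$$
A real vector $\mathbf{z}$ is *$\eta$-feasible* if $z(\emptyset)=1$, every entry is at least $-\eta$, and every equation (1) holds up to an error of $\eta$.

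**Lemma 3.2.** *The program has the following properties.*

- *(YES Case) If $\varphi$ is satisfiable, then (1) has a $\{0,1\}$-solution with $z(\emptyset)=1$ and exactly $K$ nonzero charged variables.*
- *(NO Case) If $\varphi$ is unsatisfiable, then every $\eta$-feasible vector has at least $J:=qL/4$ charged variables of value at least $\tau$.*

*Proof.* In the YES case, fix a satisfying assignment. Set $z(S,a)=1$ if $a$ lists the intended values of the registers in $S$, and $z(S,a)=0$ otherwise.

For the NO case, let $\mathbf{z}$ be $\eta$-feasible with fewer than $J$ charged variables of value at least $\tau$. We show that $\varphi$ is satisfiable.

*Local distributions.* Let $\mu_S$ be the positive part of $z(S,\cdot)$, normalized to sum to one. Taking the positive part moves the vector by at most $Q\eta$ in $\ell_1$-norm. By (1) for the pair $\emptyset\subsetneq S$, the resulting sum is within $2Q\eta$ of one. Hence $\|\mu_S-z(S,\cdot)\|_1\le3Q\eta$. Using (1) again, for $S\subseteq S'$ the marginal of $\mu_{S'}$ on $S$ is within $7Q\eta=\xi$ of $\mu_S$ in $\ell_1$-norm.

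For an event $\mathcal{E}$ described in terms of a set $S$ of registers, write $\Pr[\mathcal{E}]:=\mu_S(\mathcal{E})$. Suppose that the events $\mathcal{E},\mathcal{E}_1,\dots,\mathcal{E}_m$ involve only registers from a set $S'$ of size at most five. Suppose also that every valid assignment to $S'$ satisfying $\mathcal{E}$ satisfies some $\mathcal{E}_i$. A union bound under $\mu_{S'}$ gives
$$\Pr[\mathcal{E}]\le\sum_{i=1}^m\Pr[\mathcal{E}_i]+(m+1)\xi.\tag{2}$$

*Candidate lists.* For each $I$, let $T_I:=\{(j,b):z(\{H_{I,j}\},b)\ge\tau\}$. For every $j$,
$$\Pr[(j,H_{I,j})\notin T_I]\le R\tau+3Q\eta\le2\xi.\tag{3}$$
Let $\Lambda_I$ be the set of strings $\sigma$ supported on $I$ such that $(j,\psi_j(\sigma))\in T_I$ for at least half of all $j$. Since $|T_I|<J$, Lemma 2.3 gives $|\Lambda_I|<L$.

Two distinct strings in $\Lambda_I$ have equal fingerprints for fewer than $N$ values of $s$. Since $p>NL^2$, there is a seed $s_I$ such that $\sigma\mapsto F_{I,s_I}(\sigma)$ is injective on $\Lambda_I$.

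*Decoding.* For each $I$, we define a string $X_I$, supported on $I$, as a function of a *single* register. If $I=\{i\}$, the $i$-th bit of $X_I$ is $B_i$. Otherwise $X_I$ is the member of $\Lambda_I$ whose fingerprint equals the value of the register $F_{I,s_I}$, or the zero string if there is none.

Let $\epsilon_0:=0$ and $\epsilon_{d+1}:=8\epsilon_d+26\xi$. We claim that, whenever $|I|=2^d$,
$$\Pr[Z\ne Z(X_I)]\le\epsilon_d\quad\text{for every register $Z$ attached to $I$ or to a subinterval of $I$.}\tag{4}$$

For $d=0$, this is relation 2. Now let $|I|=2^{d+1}$, and assume (4) for its halves $I'$ and $I''$. Put $X:=X_{I'}+X_{I''}$, which is a function of two registers. We first show that every $Z$ as in (4) satisfies
$$\Pr[Z\ne Z(X)]\le\zeta:=2\epsilon_d+3\xi.\tag{5}$$
If $Z$ is attached within $I'$, then $Z(X)=Z(X_{I'})$, and (5) follows from (2) and the induction hypothesis. The same holds within $I''$.

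If $Z$ is attached to $I$, relation 1 reads $Z=Z'+Z''$, and additivity gives $Z(X)=Z'(X_{I'})+Z''(X_{I''})$. So on a valid assignment, $Z\ne Z(X)$ implies $Z'\ne Z'(X_{I'})$ or $Z''\ne Z''(X_{I''})$. At most five registers are involved, and (2) again gives (5).

Next, the event $(j,\psi_j(X))\notin T_I$ implies $H_{I,j}\ne H_{I,j}(X)$ or $(j,H_{I,j})\notin T_I$. By (2), (3) and (5), it has probability at most $\zeta+5\xi$. As $j$ varies, these events all concern the same two registers. If $X\notin\Lambda_I$, more than half of them occur. Markov's inequality therefore gives
$$\Pr[X\notin\Lambda_I]\le2\zeta+10\xi.\tag{6}$$

Finally, if $X\in\Lambda_I$ and $F_{I,s_I}=F_{I,s_I}(X)$, then $X_I=X$ by injectivity. Hence $Z\ne Z(X_I)$ implies one of the three events
$$X\notin\Lambda_I,\qquad F_{I,s_I}\ne F_{I,s_I}(X),\qquad Z\ne Z(X).$$
At most four registers are involved. By (2), (5) and (6),
$$\Pr[Z\ne Z(X_I)]\le4\zeta+14\xi=\epsilon_{d+1}.$$
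This proves (4).

*Extracting an assignment.* Since $\epsilon_{d+1}+4\xi\le8(\epsilon_d+4\xi)$, we have $\epsilon_{\log_2N}\le4N^3\xi-4\xi$. If $X_{[N]}$ violates a given clause, then by relation 3 it disagrees with one of that clause's bit registers. By (2) and (4), this has probability at most $12N^3\xi$.

The string $X_{[N]}$ depends on one register, so an ordinary union bound over the clauses applies. The probability that it violates some clause is at most $96N^6\xi<1$. Thus $\varphi$ is satisfiable. □

### 3.3 Step II: Matching the Gap to the Dimension

A *test* is a linear form $\ell$ with coefficients in $\{0,\pm1\}$, marked as either *tight* or *slack*.

**Lemma 3.3.** *For every constant $\delta\in(0,1)$, the following can be computed from $\varphi$ in deterministic polynomial time: a dimension $n\ge N$, a distinguished coordinate $t$ of $\mathbf{z}\in\mathbb{R}^n$, a rational $\beta$ with $n^{-O(1)}\le\beta<1$, and an explicit distribution over tests. They satisfy:*

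- *(YES Case) If $\varphi$ is satisfiable, there is $\mathbf{z}\in\{0,1\}^n$ with $t=1$ on which every slack test is nonnegative and every tight test equals $0$ or $-1$. The tests of value $-1$ have total probability at most $n^{-1+\delta}$.*
- *(NO Case) If $\varphi$ is unsatisfiable, every $\mathbf{z}\in\mathbb{R}^n$ with $t>0$ satisfies $\Pr_\ell[\ell(\mathbf{z})<-\beta t]\ge n^{-\delta}$.*

*Proof.* Take $k=\lceil2/\delta\rceil$ and $r=c+1$, where $Q\le N^c$. We may assume $N\ge4(r+1)$.

Consider the complete $M$-ary tree of depth $r$, with the children of each node indexed by the charged variables. Give each internal node $v$ its own copy $\mathbf{z}_v$ of the program. Define the *mass* $t_v$ of a non-root node to be the charged variable of its parent that indexes it. If such a node is internal, we identify $z_v(\emptyset)$ with $t_v$. The mass of the root is $t:=z_{\mathrm{root}}(\emptyset)$. The total number $n$ of variables satisfies
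$$M^r\le n\le QM^r.$$

An internal node has at most $2Q$ tests. Each of its variables is a slack test. Each of its equations, written as $\ell=0$, gives the two tight tests $\ell$ and $-\ell$. A leaf $v$ has the single tight test $-t_v$.

To draw a test, choose a depth in $\{0,\dots,r\}$, then a node at that depth, and then one of its tests, all uniformly. Set $\beta:=\eta\tau^r$. Below we use the identity $R^{2/k}=N^{2k+4}$.

For the YES case, let $\mathbf{z}^*$ be the solution from Lemma 3.2. Set $t=1$ and, going down the tree, $\mathbf{z}_v=t_v\mathbf{z}^*$. All variables lie in $\{0,1\}$, and all equations hold. Exactly $K^r$ leaves have mass one, so the tests of value $-1$ have probability at most $(K/M)^r=R^{-r}$. Since $Q\le N^r$ and $K\le N^{k+4}$,
$$n\le N^{(k+5)r}R^r\le R^{r(1+2/k)}.$$
Hence $R^{-r}\le n^{-1+2/k}\le n^{-1+\delta}$.

For the NO case, say that a test *fails* if $\ell(\mathbf{z})<-\beta t$. Call a node *broken* if one of its tests fails. Call a node $v$ at depth $d$ *live* if $t_v\ge\tau^dt$. The root is live, and every live leaf is broken.

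If an internal node $v$ is live and not broken, then $\beta t\le\eta t_v$, so $\mathbf{z}_v/t_v$ is $\eta$-feasible. By Lemma 3.2, $v$ has at least $J$ live children.

Suppose that every depth $d$ had fewer than $\frac12(J/2)^d$ broken nodes. By induction, every depth $d$ would have at least $(J/2)^d$ live nodes. At $d=r$ these are all broken, which is a contradiction. So some depth $d$ has at least $\frac12(J/2)^d$ broken nodes. Since $J\le M$, a random test fails with probability at least
$$\frac{1}{4(r+1)Q}\Big(\frac{J}{2M}\Big)^r.$$
We have $4(r+1)Q\le N^r$ and $2M/J\le16NR/L\le N^{2k+2}$. The probability is therefore at least
$$N^{-(2k+3)r}\ge R^{-2r/k}\ge n^{-\delta}.\qquad\square$$

### 3.4 Step III: From Linear Tests to Learning a Neuron

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $\delta/2$, and call the resulting dimension $n_0$. Take $\kappa$ and $C$ from Lemma 2.1, and set $\beta':=\beta/(1+C)$. The weight vector is $\mathbf{w}=(w_0,\mathbf{z})$, of dimension $n=n_0+1$.

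Each test $\ell$ gives a labeled example $(\mathbf{x},y)$, defined by
$$\begin{aligned}\langle\mathbf{w},\mathbf{x}\rangle&=w_0+\ell(\mathbf{z}),& y&=y_+ &&\text{if $\ell$ is tight},\\ \langle\mathbf{w},\mathbf{x}\rangle&=w_0-\beta't-\ell(\mathbf{z}),& y&=f_{\lim} &&\text{if $\ell$ is slack}.\end{aligned}$$
We add three *anchor* examples. They come from the tight test $0$, the slack test $0$, and the slack test $t$. Each anchor has probability $1/4$. With the remaining probability, we output the example of a random test.

For the YES case, let $\mathbf{z}^*$ be the vector from Lemma 3.3. Choose $\Gamma>0$ so that $|f(u)-f_{\lim}|\le n^{-1/2}$ for all $u\le c_+-\beta'\Gamma$. If $f$ is fast convergent, $\Gamma=\mathrm{poly}(n)$ suffices. Set $\mathbf{w}=(c_+,\Gamma\mathbf{z}^*)$.

A tight test of value $0$ incurs no loss. On every other example, $\langle\mathbf{w},\mathbf{x}\rangle\le c_+-\beta'\Gamma$. A slack test therefore incurs loss at most $1/n$, and a tight test of value $-1$ incurs loss at most $(|y_+-f_{\lim}|+1)^2$. In total, $\mathcal{L}_f(\mathbf{w})=O(n^{-1+\delta/2})$. This is at most $n^{-1+\delta}$ when $N$ is large.

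For the NO case, fix $\mathbf{w}$ and $g$, and reflect both if Lemma 2.1 requires it. Say that an example is *fit* if $|g(\langle\mathbf{w},\mathbf{x}\rangle)-y|\le\kappa$. If some anchor is not fit, the loss is at least $\kappa^2/4$. Assume then that all three are fit. In particular,
$$a:=w_0\in A_+,\qquad b:=w_0-\beta't\in A_-.$$
These sets are disjoint, so $t\ne0$.

We claim that every test whose example is fit satisfies
$$\ell(\mathbf{z})\ge-\beta|t|.\tag{7}$$
For a tight test, apply Lemma 2.1 with $a'=w_0+\ell(\mathbf{z})$ and $b'=b$. For a slack test, apply it with $a'=a$ and $b'=w_0-\beta't-\ell(\mathbf{z})$. In both cases we obtain $-\beta't-\ell(\mathbf{z})\le C\beta'|t|$, which gives (7).

For the third anchor, (7) reads $t\ge-\beta|t|$. Since $\beta<1$ and $t\ne0$, we conclude that $t>0$. By (7) and Lemma 3.3, the example of a random test is not fit with probability at least $n_0^{-\delta/2}$. Hence
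$$\mathcal{L}_g(\mathbf{w})\ge\kappa^2n_0^{-\delta/2}/4,$$
which is at least $n^{-\delta}$ when $N$ is large. □

*Proof of Theorem 1.3.* Apply Theorem 3.1 with $\delta/3$. The values of $\mathrm{OPT}$ in its two cases differ by a factor of at least $n^{1-2\delta/3}$, which proves the first assertion.

Now run a proper $n^{1-\delta}$-approximate learner on this distribution with $\epsilon=n^{-\delta/3}/3$. If $\varphi$ is satisfiable, then with probability at least $2/3$ its output $\mathbf{w}$ has loss at most $n^{-2\delta/3}+\epsilon<n^{-\delta/3}$.

By the preceding proof, $\mathbf{w}$ or $-\mathbf{w}$ then has $t>0$ and $\Pr_\ell[\ell(\mathbf{z})<-\beta t]<n_0^{-\delta/6}$. This condition can be checked in polynomial time. By Lemma 3.3, it never holds when $\varphi$ is unsatisfiable. Thus 3SAT is in RP. The statement about polynomial weights follows from the YES case of Theorem 3.1. □

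## 4 A MATCHING ALGORITHM

In this section, $f$ is monotone and $1$-Lipschitz, and can be evaluated to any inverse-polynomial accuracy in polynomial time. It need not be convergent. For $W\ge1$, let $\mathrm{OPT}_W:=\min_{\|\mathbf{w}\|_2\le W}\mathcal{L}_f(\mathbf{w})$.

**Theorem 4.1.** *Suppose that $\|\mathbf{x}\|_2\le W$ and $|y|\le W$ almost surely. For every $\lambda\ge1$, there is a learner running in time $e^{\lambda}\,\mathrm{poly}(n,W,1/\epsilon)$ that, with probability at least $2/3$, returns $\mathbf{w}$ with $\|\mathbf{w}\|_2\le W$ and*
$$\mathcal{L}_f(\mathbf{w})\le(1+8n/\lambda)\,\mathrm{OPT}_W+\epsilon.$$

Theorem 1.4 is the case $\lambda=\Theta(\log n)$.

**Proof Overview.** We first show how to find a point that violates few members of a given list of polyhedra. We then express the squared loss as such a count. This is possible because, for a monotone activation, a bound on the residual of an example confines $\langle\mathbf{w},\mathbf{x}\rangle$ to an interval.

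### 4.1 Step I: Violating Few Constraints

Let $\mathcal{C}$ be a nonempty list of closed rational polyhedra in $\mathbb{R}^n$, with repetitions allowed. Let $V(\mathbf{w})$ count the members that do not contain $\mathbf{w}$.

**Lemma 4.2.** *There is a randomized algorithm, running in $e^\lambda$ times polynomial time, that outputs a list of vectors with the following property. For each fixed $\mathbf{w}^*$, with probability at least $9/10$, the list contains some $\mathbf{w}$ with*
$$\|\mathbf{w}\|_2\le\|\mathbf{w}^*\|_2\quad\text{and}\quad V(\mathbf{w})\le(1+8n/\lambda)V(\mathbf{w}^*)+4n.$$

*Proof.* In one trial at rate $\pi$, we form a sublist $\mathcal{A}$ by keeping each member independently with probability $\pi$. If its members have a common point, we output their common point $\mathbf{w}(\mathcal{A})$ of minimum norm. This is a convex quadratic program, so it is solvable in polynomial time. We run $\lceil6e^\lambda\rceil$ trials at each rate $\pi=2^{-i}$, for $1\le i\le\lceil\log_2(2|\mathcal{C}|)\rceil$.

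Write $V^*=V(\mathbf{w}^*)$, and consider the largest of these rates with $\pi V^*\le\lambda/2$. Then $1/\pi\le2+4V^*/\lambda$. Let $\mathcal{C}^*$ consist of the members that contain $\mathbf{w}^*$. With probability $(1-\pi)^{V^*}\ge e^{-\lambda}$, we have $\mathcal{A}\subseteq\mathcal{C}^*$. Condition on this event. Then $\mathbf{w}(\mathcal{A})$ exists and has norm at most $\|\mathbf{w}^*\|_2$.

Call $P\in\mathcal{A}$ *essential* if $\mathbf{w}(\mathcal{A}\setminus\{P\})\notin P$. By the optimality conditions and Carathéodory's theorem, $\mathbf{w}(\mathcal{A})$ is a nonnegative combination of the inward normals of at most $n$ active inequalities. These inequalities alone determine the same minimizer. Hence at most $n$ members are essential.

For $P\in\mathcal{C}^*$, let $\theta_P:=\Pr[\mathbf{w}(\mathcal{A}\setminus\{P\})\notin P]$. This event is independent of whether $P$ is kept. So $P$ is essential with probability $\pi\theta_P$, and $\mathbf{w}(\mathcal{A})\notin P$ with probability $(1-\pi)\theta_P$. Since $\sum_P\pi\theta_P\le n$, the expected number of violated members of $\mathcal{C}^*$ is at most $n/\pi$.

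By Markov's inequality, with conditional probability at least $1/2$,
$$V(\mathbf{w}(\mathcal{A}))\le V^*+2n/\pi\le(1+8n/\lambda)V^*+4n.$$
Each trial at this rate thus succeeds with probability at least $e^{-\lambda}/2$. All of them fail with probability at most $e^{-3}<1/10$. □

### 4.2 Step II: From Squared Loss to Violated Constraints

*Proof of Theorem 4.1.* For $\|\mathbf{w}\|_2\le W$, all residuals are bounded by $G:=W^2+W+|f(0)|$. Assume $\epsilon\le1$, and fix a rational $\gamma=\Theta(\epsilon/(nG))$ with a sufficiently small constant.

Draw $m=\mathrm{poly}(n,W,1/\epsilon)$ examples $(\mathbf{x}_i,y_i)$, and round them toward zero to a sufficiently fine rational grid. Apply Hoeffding's inequality on a net of the ball of radius $W$. With probability at least $9/10$, the empirical loss is within $\gamma$ of $\mathcal{L}_f$ throughout that ball.

Next, compute a continuous, monotone, piecewise linear function $\tilde f$ with rational pieces such that $|\tilde f-f|\le\gamma$ on $[-W^2,W^2]$. For each $i\in[m]$ and each integer $1\le a\le G/\gamma+1$, put into $\mathcal{C}$ exactly $2a-1$ copies of
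$$\{\mathbf{w}:|\tilde f(\langle\mathbf{w},\mathbf{x}_i\rangle)-y_i|\le a\gamma\}.$$
By monotonicity, this set is a closed rational polyhedron, possibly empty.

Let $\|\mathbf{w}\|_2\le W$, and put $\rho_i:=|\tilde f(\langle\mathbf{w},\mathbf{x}_i\rangle)-y_i|$. Let $a_i$ be the largest positive integer with $a_i\gamma<\rho_i$, or zero if there is none. The $i$-th example contributes $\sum_{a\le a_i}(2a-1)=a_i^2$ to $V(\mathbf{w})$, and $|a_i\gamma-\rho_i|\le\gamma$. Therefore
$$\Big|\frac{\gamma^2}{m}V(\mathbf{w})-\mathcal{L}_f(\mathbf{w})\Big|=O(G\gamma).\tag{8}$$

Run the algorithm of Lemma 4.2. Among its outputs of norm at most $W$, return one that minimizes $V$, or return $\mathbf{0}$ if there is none. Take $\mathbf{w}^*$ to attain $\mathrm{OPT}_W$. By the lemma and (8), with probability at least $4/5$ the returned vector has loss at most
$$(1+8n/\lambda)\,\mathrm{OPT}_W+O(nG\gamma)\le(1+8n/\lambda)\,\mathrm{OPT}_W+\epsilon.\qquad\square$$

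## 5 Conclusions and Further Work

We have shown that the best ratio for efficient proper agnostic learning of a ReLU, a sigmoid or a halfspace is $n^{1-o(1)}$, unless NP = RP. This settles the question of Diakonikolas et al. (2022) about the range of hard ratios for proper learning of these activations.

Their question remains open for improper learners. There, Theorem 1.4 gives an upper bound of $O(n/\log n)$, and the lower bounds we know of are subpolynomial. We have also not determined the optimal ratio for non-convergent activations such as the leaky ReLU. Finally, the loss in our NO case is $n^{-\delta}$. Is it NP-hard to achieve even a small constant loss when $\mathrm{OPT}\le n^{-1+\delta}$?
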